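# Complexity of comparison of influence in simple games of bounded width

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *width* of a simple game is the largest number of players who are pairwise incomparable in the desirability relation. Linear games are the games of width one. In this paper, the effect of width on the complexity of comparing players is determined for games with $n$ players given by their $m$ minimal winning coalitions. Throughout, the width bound $k$ is fixed and factors polynomial in $n$ are ignored. The main result is that, for every $k\ge2$, deciding which of two players has the larger Banzhaf index has the same optimal time exponent in $m$ as Klee's measure problem in dimension $k$ has in the number of boxes. The same holds for the Shapley-Shubik index, and for computing either index or the Chow parameters. No complexity assumption is used. In particular, all these problems can be solved in time $m^{k/2}$. The desirability relation itself can be found in time linear in $m$, whereas the exponent of transforming the game into a multiple weighted voting game is exactly $k$. When the width is a parameter instead of a constant, comparing two players is W[1]-hard.

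## 1 Introduction

### 1.1 Overview

Aziz [3] studied two ways of comparing players in a simple game given by its minimal winning coalitions. He gave a fast algorithm which ranks the players by desirability if the game is linear, and he proved that computing Banzhaf values in a general game is #P-complete. The corresponding hardness result for Shapley-Shubik values was obtained in [4]. In linear games, both values can be computed in polynomial time by the disjoint products method of reliability theory [5, 11].

Many voting systems are close to linear. In a legislature with two weighted chambers, for example, there may be incomparable players, but among any three players two are comparable. We ask how the cost of comparing influence grows with the number of pairwise incomparable players.

The answer is that each additional incomparable player adds one dimension to a classical problem of computational geometry. If at most $k$ players are pairwise incomparable, the winning coalitions form a union of boxes in $\mathbb R^k$, one for each minimal winning coalition. Conversely, for fixed $k\ge2$, the volume of an arbitrary union of boxes with integer corners in $\mathbb R^k$ can be recovered by comparing two players in a few such games of nearly the same size. The two problems therefore have the same time exponent. Its value is open for $k\geq 3$, and we do not determine it here.

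### 1.2 Outline

Section 2 contains definitions, and Section 3 develops two tools. We then consider the desirability relation (Section 4) and compact representations (Section 5). The main result, Theorem 6.1, is proved in Section 6. The last section tabulates the results and lists open problems.

## 2 Background

### 2.1 Definitions

**Definitions 2.1.** A *simple game* $(N,v)$ consists of a set $N$ of $n$ players and a monotone function $v:2^N\to\{0,1\}$ with $v(\emptyset)=0$ and $v(N)=1$. Coalitions of value 1 are *winning*, and the others are *losing*. We write $W$ for the set of winning coalitions and $W^m$ for its inclusion-minimal members, and we put $m=|W^m|$.

Every input game is given as $(N,W^m)$. We abbreviate $S\cup\{i\}$ and $S\setminus\{i\}$ to $S+i$ and $S-i$.

**Definitions 2.2.** In the *weighted voting game* (WVG) $[q;w_1,\dots,w_n]$, a coalition wins when its total weight is at least $q$. A *multiple weighted voting game* (MWVG) is a conjunction of WVGs. The *dimension* of $v$ is the least number of WVGs whose conjunction is $v$.

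**Definitions 2.3.** Player $i$ is *critical* in $S$ if $S$ wins and $S-i$ loses. Let $p_{i,t}$ count the coalitions of size $t$ in which $i$ is critical, and let $P_i(z)=\sum_t p_{i,t}z^t$. The *Banzhaf value*, *Banzhaf index* and *Shapley-Shubik index* of $i$ are
$$\eta_i=P_i(1),\qquad \beta_i=\frac{\eta_i}{\sum_j\eta_j},\qquad \phi_i=\sum_{t=1}^n p_{i,t}\frac{(t-1)!\,(n-t)!}{n!}.$$
The *Chow parameters* are $(|W_1|,\dots,|W_n|;|W|)$, where $W_i=\{S\in W:i\in S\}$.

### 2.2 Desirability relation and width

**Definitions 2.4.** We write $i\succeq_D j$ if $v(S+i)\ge v(S+j)$ for all $S\subseteq N\setminus\{i,j\}$. We write $i\succ_D j$ if in addition $j\not\succeq_D i$. Two players are *incomparable* if neither $i\succeq_D j$ nor $j\succeq_D i$. A *chain* is a sequence of distinct players $c_1\succeq_D c_2\succeq_D\cdots\succeq_D c_t$. The *width* of the game is the maximum size of a set of pairwise incomparable players.

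The relation $\succeq_D$ is transitive [22]. By Dilworth's theorem [12], the width is therefore the least number of chains which partition $N$.

A game with $k$ classes of symmetric players has width at most $k$. So does a game which applies a monotone rule to the decisions of $k$ disjoint linear chambers. If all minimal winning coalitions are pairs, the width is the *Dilworth number* of the graph they form. Many optimization problems are tractable on graphs of bounded Dilworth number [6].

### 2.3 Klee's measure problem

**Name**: KLEE$_k$
**Instance**: $r$ distinct boxes $\prod_{j=1}^k[\ell_j,u_j)$ with integers $0\le\ell_j<u_j\le2^B$.
**Question**: What is the volume of their union?

Algorithms are deterministic and run on a random access machine. Except in Corollary 6.6, $k$ is a constant. The notation $O^*(\cdot)$ hides a polynomial in $n$ for games, and a polynomial in $B$ for boxes. This polynomial may depend on $k$. Since $\log_2 m\le n$ and $\log r=O(B)$, logarithmic factors are hidden too.

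**Definition 2.5.** The *exponent* of a problem on games is the infimum of the numbers $c\ge1$ for which it can be solved in time $O^*(m^c)$. Similarly, $\lambda_k$ is the infimum of the numbers $c\ge1$ for which KLEE$_k$ can be solved in time $O^*(r^c)$.

For $k\ge2$, the algorithm of Overmars and Yap [20] solves KLEE$_k$ with $O(r^{k/2}\log r)$ operations on coordinates and volumes. Chan [9] removed the logarithm for $k\ge3$. Thus $\lambda_2=1$ and $\lambda_k\le k/2$. The lower bounds in [16, 17] assume the 3-uniform hyperclique hypothesis, of which refutations have recently appeared [2, 10, 14]. We use none of those bounds.

## 3 Prefixes and registers

### 3.1 Prefixes

Suppose that $N$ is partitioned into sequences $C_1,\dots,C_k$, and write $S_j=S\cap C_j$. A *prefix* of $S_j$ consists of its first $t$ members, for some $t\ge0$. We write $M\sqsubseteq S$ if $M_j$ is a prefix of $S_j$ for every $j$. We call $S$ *certified* if $M\sqsubseteq S$ for some $M\in W^m$.

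Certified coalitions win. There are at most $(n+1)^k$ sets $M\sqsubseteq S$. Once $W^m$ is stored in a trie, we can therefore test whether $S$ is certified in time $O(n^{k+1})$.

For $k=1$, the second part of the next lemma is a classical property of regular Boolean functions [11].

**Lemma 3.1.**

1. *Given a winning coalition $X$ which is not certified, $O(n)$ evaluations of $v$ suffice to find a coalition $Y$ and players $i,j\in Y$ such that $i$ precedes $j$ in the same sequence, $Y-i$ wins and $Y-j$ loses.*
2. *If all the sequences are chains, a coalition wins if and only if it is certified.*

*Proof.*

1. Starting from $X$, repeatedly delete the last remaining member in some sequence, as long as the coalition still wins. We reach a winning $Y\sqsubseteq X$ in which every such last member is critical. Since $X$ is not certified, $Y\notin W^m$. Hence $Y-i$ wins for some $i\in Y$. Take $j$ to be the last member of $Y$ in the sequence containing $i$.
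2. For the players in part 1, the coalition $Y\setminus\{i,j\}$ wins with $j$ and loses with $i$. This is impossible if $i\succeq_D j$. □

### 3.2 Registers

Our constructions need to store a binary word in a single chain, so that its prefixes can be read off.

**Definitions 3.2.** A *block* is a sequence of four players with weights $4,3,2,1$. A subset of a block is *balanced* if it has weight 5. There are two balanced subsets: the one with weights $3,2$ encodes 0, and the one with weights $4,1$ encodes 1. Seven subsets have weight greater than 5.

A *register of length $h$* is a concatenation of $h$ blocks. Let $X$ be a subset of a register.

- The *trace* $\tau(X)$ is the word encoded by the longest initial run of blocks in which $X$ is balanced.
- $X$ is *heavy* if it has an unbalanced block, and the first such block has weight greater than 5.
- An *improvement* of $X$ is obtained by adding a player of the register, or by replacing a member with an earlier non-member.

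For a word $x$ of length at most $h$, the *code* $\langle x\rangle$ encodes $x$ in the first $|x|$ blocks and is empty in the others. It has size $2|x|$ and trace $x$, and it is not heavy.

**Lemma 3.3.** *Let $X'$ be an improvement of $X$.*

1. *If $X$ is heavy, or is balanced in every block, then $X'$ is heavy.*
2. *If $X'$ is not heavy, then $\tau(X)$ is a prefix of $\tau(X')$.*

*Proof.* Let $t$ be the first block in which the sets differ. In this block $X'$ has strictly greater weight than $X$.

If $X$ is unbalanced in an earlier block, the two sets have the same trace, and both or neither are heavy. Otherwise, both are balanced in the first $t-1$ blocks. If $X$ then has weight at least 5 in block $t$, the set $X'$ is heavy. If $X$ has smaller weight there, it is not heavy, and $\tau(X)$ consists of the first $t-1$ letters of $\tau(X')$. Both claims hold in each case. □

## 4 Complexity of the desirability relation

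By monotonicity,
$$i\succeq_D j\iff M-j+i\text{ wins for every }M\in W^m\text{ with }j\in M,\ i\notin M.\tag{1}$$
Testing this directly takes time quadratic in $m$, which is too slow for our purposes. For linear games, Makino [18] and Aziz [3] give algorithms linear in $m$. We obtain linear dependence on $m$ for every fixed width.

Let $d_{t,i}$ count the minimal winning coalitions of size $t$ containing $i$, and let $D_i=(d_{1,i},\dots,d_{n,i})$. The following fact goes back to Winder [23]; compare [3, Proposition 5.6]. We include a proof since we need it without linearity.

**Lemma 4.1.** *If $i\succ_D j$, then $D_i$ is lexicographically larger than $D_j$.*

*Proof.* Choose a smallest $X\subseteq N\setminus\{i,j\}$ such that $X+i$ wins and $X+j$ loses, and let $t=|X|+1$. Exchanging $i$ and $j$ preserves $v$ on coalitions of size less than $t$. Hence $d_{u,i}=d_{u,j}$ for $u<t$.

Suppose that $Y+j\in W^m$ has size $t$, where $i,j\notin Y$. Then $Y+i$ wins. Its proper subsets lose, because the exchange maps them to proper subsets of $Y+j$. So $Y+i\in W^m$. For the same reason $X+i\in W^m$, although $X+j\notin W^m$. Thus $d_{t,i}>d_{t,j}$. □

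The algorithm treats pairs of players as comparable until it finds evidence to the contrary. It does not need to know the width.

**Algorithm 1** Chain-partition

**Input:** A simple game $(N,W^m)$.
**Output:** A partition of $N$ into the least possible number of chains.

1. Number the players so that $D_1\ge\cdots\ge D_n$ lexicographically. Set $E\leftarrow\{(i,j):i<j\}$.
2. Partition $N$ into as few directed paths of $(N,E)$ as possible. Use these paths as the sequences which define $\sqsubseteq$.
3. Search for an arc $(i,j)$ on a path and an $M\in W^m$, with $j\in M$ and $i\notin M$, such that $X=M-j+i$ is not certified.
4. **If** there is none, **return** the paths.
5. **Otherwise**, use $X$ to find an arc $(p,q)$ on a path with $p\not\succeq_D q$. Delete it from $E$ and go to step 2.

**Proposition 4.2.** *For a game of width at most $k$, a minimum chain partition and the whole relation $\succeq_D$ can be computed in time $O(mn^{k+4})$.*

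*Proof.* We first show how to perform step 5. If $X$ loses, take $(p,q)=(i,j)$.

If $X$ wins, Lemma 3.1 gives a coalition $Y$ and members $i'$ before $j'$ on one path, such that $Y-i'$ wins and $Y-j'$ loses. Let $i'=y_0,y_1,\dots,y_t=j'$ be the members of $Y$ along this part of the path. We pass from $Y-y_{u-1}$ to $Y-y_u$ by moving a member from position $y_u$ back to position $y_{u-1}$, one position at a time. Thus fewer than $n$ moves lead from $Y-i'$ to $Y-j'$, each replacing a member $q$ by its absent predecessor $p$. Some move turns a winning coalition into a losing one, and for this move $p\not\succeq_D q$. Step 5 therefore needs $O(n)$ evaluations of $v$, each taking time $O(nm)$ by a scan of $W^m$.

By Lemma 4.1, comparable players $i<j$ satisfy $i\succeq_D j$, so their arc is never deleted. Every chain, listed in increasing order, thus remains a path of $(N,E)$. Hence the number of paths in step 2 never exceeds the width. On termination, (1) shows that every path is a chain, so the partition is minimum.

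There are $O(n^2)$ rounds. Step 2 is a bipartite matching problem [15] and takes time $O(n^3)$. Step 3 makes at most $nm$ tests, each taking time $O(n^{k+1})$. This gives the stated bound. Finally, (1) and Lemma 3.1 determine the relation for all pairs in time $O(mn^{k+3})$. □

## 5 Compact representations

The maximal losing coalitions of a linear game can be listed in polynomial time [21], and this yields a MWVG representation. O'Dwyer and Slinko [19] showed that the dimension of a linear game can nevertheless be exponential in $n$. For fixed width, we find the exact exponent in $m$. The lower bound uses the standard trading argument for dimension [19, 22].

**Proposition 5.1.** *Let $k\ge1$.*

1. *A game of width at most $k$ can be transformed in time $O^*(m^k)$ into a conjunction of at most $(nm+1)^k$ WVGs.*
2. *There are games of width at most $k$, with $m$ arbitrarily large and $n=O(\log m)$, whose dimension is at least $(m/(16k))^k$.*

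*Hence transformation into a MWVG has exponent exactly $k$.*

*Proof.* For part 1, find a chain partition by Proposition 4.2. Let $T$ be a maximal losing coalition. If $T_j\ne C_j$, let $u$ be the last player of $C_j$ outside $T$. By Lemma 3.1, some $M\in W^m$ satisfies $M\sqsubseteq T+u$. Since $T$ loses, $u\in M$. Within $C_j$, the set $T$ therefore agrees with $M$ before $u$, omits $u$, and contains every player after $u$.

So each $T_j$ has at most $nm+1$ possibilities. We test every combination for being maximal losing, using Lemma 3.1. For each maximal losing $T$, we output the WVG with quota 1, weight 0 on $T$ and weight 1 elsewhere. Their conjunction is $v$.

For part 2, take $k$ disjoint registers of length $L$. Call a word *odd* or *even* according to its number of ones. A coalition wins if, in some register, it is heavy or has an odd trace of length $L$. By Lemma 3.3, improvements preserve winning. Hence this is a simple game in which each register is a chain.

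Every code of an odd word of length $L$ is minimal winning. Every other minimal winning coalition is a shorter code together with a subset of the next block of weight greater than 5. Thus $2^{L-1}\le m\le8k2^L$, while $n=4kL$.

Consider the $2^{k(L-1)}$ losing coalitions which encode an even word of length $L$ in every register. Any two of them differ in some block, and exchanging their parts in that block makes both win. The exchange preserves the sum of their weights in any WVG. So no WVG in a representation of $v$ rejects two of them. The dimension is at least $2^{k(L-1)}\ge(m/(16k))^k$. □

## 6 Power indices and Chow parameters

Faliszewski and Hemaspaandra [13] proved that comparing the power of a player in two WVGs is PP-complete. Here we compare two players within one game $(N,W^m)$.

**Theorem 6.1.** *Fix $k\ge2$. On games $(N,W^m)$ of width at most $k$, each of the following problems has exponent exactly $\lambda_k$ and can be solved in time $O^*(m^{k/2})$:*

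1. *deciding, for given players $a$ and $b$, whether $\beta_a>\beta_b$;*
2. *deciding, for given players $a$ and $b$, whether $\phi_a>\phi_b$;*
3. *computing the Banzhaf values, the Banzhaf indices, or the Shapley-Shubik indices;*
4. *computing $|W|$, or all the Chow parameters.*

### 6.1 From games to boxes

Bringmann and Friedrich [7] express the number of solutions of a monotone formula through a union of boxes, using one dimension for each variable. Lemma 3.1 lets a whole chain share one dimension.

**Proposition 6.2.** *For a game of width at most $k$, all polynomials $P_i$ and the Chow parameters can be computed in time $O^*(m)$ with $n+1$ calls to* KLEE$_k$*. Each call has at most $m$ boxes and $B=O(n^2)$.*

*Proof.* Find chains $C_1,\dots,C_k$ by Proposition 4.2, allowing empty ones. Give each player a non-negative integer $z_i$, and put $z(X)=\prod_{i\in X}z_i$.

For a chain $(c_1,\dots,c_t)$, list its subsets $X$ in lexicographic order of their incidence words. Starting at 0, lay half-open intervals $I(X)$ of length $z(X)$ end to end in this order.

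Let $Q$ be a subset of the chain with last member $c_u$, where $u=0$ if $Q$ is empty. The sets having $Q$ as a prefix are exactly those which agree with $Q$ on $c_1,\dots,c_u$. They are consecutive in the list, so their intervals form one interval $J(Q)$. Its left endpoint and its length are, respectively,
$$\sum_{c_g\in Q}z\bigl(Q\cap\{c_1,\dots,c_{g-1}\}\bigr)\prod_{h>g}(1+z_{c_h})
\qquad\text{and}\qquad z(Q)\prod_{h>u}(1+z_{c_h}).$$

Associate with each coalition $S$ the cell $\prod_jI(S_j)$. The cells are disjoint, and the cell of $S$ has volume $z(S)$. The box $\prod_jJ(M_j)$ is the union of the cells of all $S$ with $M\sqsubseteq S$. By Lemma 3.1,
$$\operatorname{vol}\Bigl(\bigcup_{M\in W^m}\prod_{j=1}^kJ(M_j)\Bigr)=\sum_{S\in W}z(S).\tag{2}$$
Empty and repeated boxes are discarded.

Let $F(z)=\sum_{S\in W}z^{|S|}$, and let $F_i(z)$ be the same sum over winning coalitions without $i$. If every player receives the number $2^{n+1}$, the digits of (2) in base $2^{n+1}$ are the coefficients of $F$. Changing $z_i$ to 0 gives $F_i$ in the same way. All coordinates have $O(n^2)$ bits. Finally,
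$$|W|=F(1),\qquad |W_i|=F(1)-F_i(1),\qquad P_i=F-(1+z)F_i.\tag{3}$$
The last identity holds because $zF_i$ counts the winning coalitions which contain $i$ as a non-critical member. □

**Example 6.3.** The non-linear game $[10;10,9,1,0]\wedge[10;9,10,0,1]$ from [3] has minimal winning coalitions $\{1,2\}$, $\{1,4\}$ and $\{2,3\}$. It has chains $(1,3)$ and $(2,4)$. With all $z_i=1$, the boxes are $[2,4)\times[2,4)$, $[2,4)\times[1,2)$ and $[1,2)\times[2,4)$. Their union has area $8=|W|$.

### 6.2 From boxes to games

A *dyadic box of depth $L$* is a tuple $p=(p_1,\dots,p_k)$ of binary words of length at most $L$. It *covers* a tuple of words $(y_1,\dots,y_k)$ if each $p_j$ is a prefix of $y_j$. For a family $A$ of such boxes, $\operatorname{vol}(A)$ is the number of tuples in $(\{0,1\}^L)^k$ covered by some member of $A$. Reading words as integers, this is the volume of a union of boxes in $[0,2^L)^k$.

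Describing boxes by prefixes is a familiar device [1, 16, 17], and the next lemma uses only standard ideas.

**Lemma 6.4.** *An instance of* KLEE$_k$ *reduces in time $O^*(r)$ to computing the volumes of $(B+1)^k$ families, each consisting of $O^*(r)$ dyadic boxes of depth $L=\lceil\log_2 2r\rceil$.*

*Proof.* On each axis, consecutive endpoints determine fewer than $2r$ elementary intervals. For $e\in\{0,\dots,B\}^k$, keep on axis $j$ those intervals whose length has binary digit $e_j$ equal to 1. Give the kept intervals unit length and place them side by side in their original order. Each input box becomes a possibly empty integer box in $[0,2^L)^k$. Let $V_e$ be the volume of the new union.

Expanding the lengths in binary shows that the original volume is $\sum_e2^{e_1+\dots+e_k}V_e$. Every integer interval in $[0,2^L)$ is a union of at most $2L$ dyadic intervals. Hence each new box is a union of at most $(2L)^k$ dyadic boxes. □

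It is natural to store each coordinate in a register. Two difficulties arise. Coalitions with short traces represent no point of the grid, yet they contribute to the power of players. Moreover, the two players being compared must fit into the existing $k$ chains. We handle both by adding $k$ blocks at the head of the first register. These decide which of the two players can be critical, in such a way that all unwanted contributions cancel.

**Proposition 6.5.** *Let $k\ge2$ and $L\ge1$, and let $A_0,A_1$ be families of dyadic boxes of depth $L$. Put $K=2^k(|A_0|+|A_1|+8k2^L)$. In time $K\cdot\operatorname{poly}(L)$, one can construct a game $(N,W^m)$ of width at most $k$, with $n=4k(L+1)+2$ and $m\le K$, and two players $a,b$ such that*
$$P_a(z)-P_b(z)=\bigl(\operatorname{vol}(A_1)-\operatorname{vol}(A_0)\bigr)\,z^{n/2}(1+z).\tag{4}$$

*Proof.* **The game.** Take a register $R_1$ of length $k+L$, registers $R_2,\dots,R_k$ of length $L$, and two further players $a$ and $b$. Call a coalition $S$ *heavy* if some $S\cap R_j$ is heavy. Call it *active* if it is not heavy and $|\tau(S\cap R_1)|\ge k$.

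For an active $S$, write
$$\tau(S\cap R_1)=s\,x_1\quad\text{with }s\in\{0,1\}^k,\qquad \tau(S\cap R_j)=x_j\quad(j\ge2).$$
Define a tuple $y$ and a player $c$ by
$$(y,c)=\begin{cases}\bigl((x_1,x_2,x_3,\dots,x_k),\,a\bigr)&\text{if $s$ has an even number of ones},\\ \bigl((x_2,x_1,x_3,\dots,x_k),\,b\bigr)&\text{otherwise}.\end{cases}$$
The coalition $S$ wins if it is heavy, or if it is active and at least one of the following holds:

- (i) some box of $A_{s_1}$ covers $y$;
- (ii) $s_j=1$ and $|y_j|=L$ for some $j\ge2$;
- (iii) $|y_1|=L$ and $c\in S$.

**Monotonicity and width.** The empty coalition loses, and $N$ is heavy. Adding $a$ or $b$ preserves winning.

Let $S$ win, and let $S'$ arise from an improvement in one register. If $S'$ is heavy, it wins. Otherwise, Lemma 3.3 shows that $S$ is not heavy, so $S$ is active. It also shows that $S'$ is active with the same $s$, and that each $y_j$ is unchanged or extended. Conditions (i)–(iii) are preserved, so $S'$ wins. Hence the game is monotone and each register is a chain.

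Next we show that $i\succeq_D a$ for every $i\in R_1$. Let $S$ be winning, with $a\in S$ and $i\notin S$. If $S-a$ wins, so does $S-a+i$. Otherwise (iii) holds with $c=a$, so $S$ is balanced in every block of $R_1$. Then $S-a+i$ is heavy by Lemma 3.3.

The same argument gives $i\succeq_D b$ for every $i\in R_2$, because (iii) with $c=b$ forces $|x_2|=L$. Appending $a$ to $R_1$ and $b$ to $R_2$ therefore gives a partition into $k$ chains.

**Minimal winning coalitions.** Let $\langle s;y\rangle$ be the active coalition which consists of one code in each register and has the given $s$ and $y$. Every winning coalition contains one of the following winning coalitions:

- a code in one register, together with a subset of the next block of weight greater than 5;
- $\langle s;p\rangle$ with $p\in A_{s_1}$;
- $\langle s;y\rangle$, where $s_j=1$ and $|y_j|=L$ for some $j\ge2$, and the other words of $y$ are empty;
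- $\langle s;y\rangle+c$, where $|y_1|=L$ and the other words of $y$ are empty.

There are at most $7k2^{k+L}$ candidates of the first kind and at most $2^k(|A_0|+|A_1|)$ of the second. The last two kinds together give at most $k2^{k+L}$. Hence $m\le K$.

We obtain $W^m$ by keeping those candidates in which every member is critical. With $A_0$ and $A_1$ stored in tries, an evaluation of $v$ needs at most $(L+1)^k$ look-ups. This gives the time bound.

**Critical coalitions.** Player $a$ is critical in $S$ exactly when $a\in S$, the coalition is active with $c=a$, $|y_1|=L$, and both (i) and (ii) fail. Membership of $b$ is then unrestricted. The same statement holds with $a$ and $b$ exchanged.

For a word $x$ of length at most $L$, let $g(x)$ be the sum of $z^{|X|}$ over the non-heavy subsets $X$, with trace $x$, of a register of length $L$. If $|x|=L$, then $g(x)=z^{2L}$. The subsets of $R_1\cup\dots\cup R_k$ which are active with prescribed $s$ and $y$ have generating polynomial $z^{2k}\prod_jg(y_j)$. This holds for either parity of $s$, since exchanging two factors does not change the product. Consequently,
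$$P_a-P_b=z^{2k+1}(1+z)\sum_{s\in\{0,1\}^k}(-1)^{s_1+\dots+s_k}\sum_y\prod_{j=1}^kg(y_j).$$
The inner sum is over the tuples $y$ not covered by $A_{s_1}$ such that $|y_1|=L$, and $|y_j|<L$ for every $j\ge2$ with $s_j=1$.

Fix $s_1$ and $y$, and sum over $s_2,\dots,s_k$. If $|y_j|<L$ for some $j\ge2$, both values of $s_j$ are allowed and their contributions cancel. If all words have length $L$, only $s_2=\dots=s_k=0$ is allowed, and the product equals $z^{2kL}$. There are $2^{kL}-\operatorname{vol}(A_{s_1})$ such uncovered tuples. Hence
$$P_a-P_b=z^{2k+1+2kL}(1+z)\Bigl[\bigl(2^{kL}-\operatorname{vol}(A_0)\bigr)-\bigl(2^{kL}-\operatorname{vol}(A_1)\bigr)\Bigr],$$
which is (4). □

### 6.3 The equivalence

*Proof of Theorem 6.1.* Suppose that KLEE$_k$ can be solved in time $O^*(r^c)$, where $c\ge1$. By Proposition 6.2, every listed problem can be solved in time $O^*(m^c)$. By [20], this applies in particular to $c=k/2$.

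Conversely, suppose that problem 1 or problem 2 can be solved in time $O^*(m^c)$, where $c\ge1$. Let $A$ be one of the families produced by Lemma 6.4.

For each integer $0\le t<2^{kL}$, we build a family $T_t$ of volume $t$ as follows. Write $t$ with $kL$ bits. For each bit equal to 1, take the prefix ending at that bit and change that bit to 0. Cut the resulting word after every $L$ letters, and pad with empty words to obtain a $k$-tuple. These at most $kL$ dyadic boxes cover precisely the tuples whose concatenation represents a number less than $t$.

Apply Proposition 6.5 with $A_1=A$ and $A_0=T_t$. The game has $m=O^*(r)$ and $n=O(L)$. By (4),
$$\beta_a>\beta_b\iff\operatorname{vol}(A)>t\iff\phi_a>\phi_b.$$
Binary search finds $\operatorname{vol}(A)$ with at most $kL+1$ comparisons. Thus KLEE$_k$ is solved with at most $(B+1)^k(kL+1)$ comparisons, in total time $O^*(r^c)$.

Each task in item 3 solves problem 1 or problem 2. For item 4, it suffices to consider $|W|$. In the constructed game, deleting $a$ or $b$ leaves a simple game of width at most $k$. Its minimal winning coalitions are the original ones which avoid the deleted player. Counting the winning coalitions of these two games gives $F_a(1)$ and $F_b(1)$. By (3), $\eta_a-\eta_b=2(F_b(1)-F_a(1))$, so the same reduction applies. □

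The construction also transfers Chan's reduction from CLIQUE to Klee's measure problem [8].

**Corollary 6.6.** *For games $(N,W^m)$, deciding whether $\beta_a>\beta_b$ is W[1]-hard when parameterized by the width. The same holds for $\phi_a>\phi_b$.*

*Proof.* Take a graph and an integer $k\ge2$. Add isolated vertices so that the vertex set is $\{0,1\}^L$, with $L\geq1$ as small as possible. For all $i<j$ in $\{1,\dots,k\}$ and all equal or non-adjacent vertices $u,u'$, put into $A_0$ the box with $p_i=u$, $p_j=u'$ and all other words empty. Let $A_1$ consist of the box whose words are all empty.

Then $\operatorname{vol}(A_1)-\operatorname{vol}(A_0)$ is the number of ordered $k$-cliques. By (4), player $a$ has more power than $b$, under either index, exactly when a $k$-clique exists. If we evaluate condition (i) by scanning the boxes, the construction takes time $2^{O(k)}$ times a fixed polynomial in the size of the graph. The resulting game has width at most $k$. □

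## 7 Conclusion

Table 1 collects the exponents. At fixed width, finding the desirability relation takes time linear in $m$. Ranking two players by either classical index has the same exponent as computing that index for all players. For $k\ge2$, any improvement in this exponent gives the same improvement for Klee's measure problem in dimension $k$, and conversely.

Table 1: Exponent of $m$ for games $(N,W^m)$, ignoring factors polynomial in $n$

| | Width $\le2$ | Width $\le k$, fixed $k\ge3$ |
|---|---|---|
| CHAIN-PARTITION | $1$ | $1$ |
| DESIRABILITY-RELATION | $1$ | $1$ |
| COMPARE-BANZHAF | $1$ | $\lambda_k\le k/2$ |
| COMPARE-SHAPLEY-SHUBIK | $1$ | $\lambda_k$ |
| BANZHAF-VALUES and INDICES | $1$ | $\lambda_k$ |
| SHAPLEY-SHUBIK-INDICES | $1$ | $\lambda_k$ |
| CHOW-PARAMETERS | $1$ | $\lambda_k$ |
| TRANSFORM-TO-MWVG | $2$ | $k$ |

Besides the value of $\lambda_k$, two questions remain. Our reduction needs the sign of the difference between two indices, and we do not know whether merely testing equality has exponent $\lambda_k$. It would also be useful to know whether a minimum chain partition can be found in time $m\cdot f(k)\cdot n^{O(1)}$, with the degree of the polynomial independent of $k$.
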